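\documentclass[12pt,letterpaper]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amssymb,amsmath,amsthm,setspace,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{titlepage}
\title{Single Crossing and Stochastic Choice Data:\\ A Short Proof of the MLR Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{abstract}
\noindent According to a theorem of Bhatt (2025), state conditional stochastic choice data can be attributed to a Bayesian decision maker with single crossing utility and monotone likelihood ratio (MLR) signals exactly when the data are themselves MLR-ordered. We give a short, self-contained proof in the same setting of finite, linearly ordered states and actions. Both directions follow from one elementary lemma, and the rationalizing utility is given by a formula and has strictly increasing differences. The original statement needs two qualifications, both about indifference. First, necessity holds for every optimal choice rule if single crossing is strict, but otherwise needs a condition on ties between actions with identical payoffs; uniform tie-breaking suffices. Second, the requirement that the decision maker never be indifferent among all actions cannot be met for state-independent data with full support; it can be met for all other MLR-ordered data. Examples show that neither qualification can be dropped.
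\end{abstract}
\setcounter{page}{0}
\thispagestyle{empty}
\end{titlepage}

\onehalfspacing

A decision maker (DM) sees a private signal about an unknown state and then takes an action. Two assumptions are routinely made about her. Her utility has the \emph{single crossing property}, so that higher states favor higher actions, and her signals are ordered by the \emph{monotone likelihood ratio} (MLR), so that higher signals point to higher states. An analyst typically observes neither the utility nor the signal. Suppose he does observe how often each action is taken in each state. What do the two assumptions imply for these frequencies?

The answer of \citet{bhatt}, for finite and linearly ordered sets of states and actions, is that the frequencies must be MLR-ordered and that nothing more is implied. Most of the work in his proof goes into constructing a utility function. Utility differences are found one action at a time from a theorem of the alternative. Further constraints keep their sums single crossing, and a second induction checks optimality between non-adjacent actions.

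This paper replaces that construction with a formula. Number the states and the actions in increasing order, and let $m_b$ be the average state in which action $b$ is taken. If the data are MLR-ordered, then $m_b$ is nondecreasing in $b$. When every action is sometimes taken, the utility function
\[
u(a,\theta)=\sum_{b}\sgn(a-b)\,(\theta-m_b)
\]
rationalizes the data. One can think of the DM as placing, for each $b$, a bet on whether the state lies above or below $m_b$. If she expects the state to be $m_a$, then action $a$ puts her on the right side of all these bets at once, so it is optimal. The coefficient of $\theta$ increases with $a$, so $u$ is single crossing. The only lemma we need says that a single crossing function with nonnegative expectation has positive expectation after an MLR shift, except in trivial cases. Applied to $\theta-m_a$, it orders the means. Applied to utility differences, it gives necessity.

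The proof also shows where the original statement has to be qualified. \citet{bhatt} calls the utility \emph{strictly} single crossing, but the inequalities he displays define ordinary single crossing. We treat both notions. Under the strict one, necessity holds with no assumption on ties. Under the ordinary one it is false as stated, and we prove it under a condition on how the DM chooses between actions with identical payoffs. His definition of rationalizability also forbids indifference among all actions. Our construction meets this requirement unless the data are state-independent with full support, and in that case no Bayesian DM meets it.

\textbf{Related literature.} The characterization is due to \citet{bhatt}, and we know of no earlier proof other than his. He builds on \citet{caplin}, from whom we also take the use of actions as signals and the accompanying choice rule. Our lemma is a strict form of the sign change argument of \citet{karlinrubin}, which underlies the comparative statics of \citet{athey}. \citet{orrilloA,orrilloB} gives strict versions for positive densities with strictly increasing likelihood ratios, whereas we need weak ratios and zero probabilities. The identity that ends the proof of necessity is the composition formula of \citet{karlin}.

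The utility function above is a version of the familiar device for implementing a monotone allocation when payoffs are linear in the type \citep{myerson,rochet}. It can also be read as a sum of threshold scores for eliciting a mean \citep{savage,schervish,ehm}. Posterior means revealed by choices are used by \citet{mensch} to study information costs, and \citet{doval} study utilities with affine differences when only the marginal distribution of actions is observed. Our contribution is to notice that these devices make the characterization elementary, and to settle the cases of indifference. No result from these papers is assumed below.

Section \ref{sec:model} sets out the model and states the theorem. Section \ref{sec:examples} gives the examples behind the two qualifications. Sections \ref{sec:nec} and \ref{sec:suf} contain the whole proof, and Section \ref{sec:disc} concludes.

\section{The Model}\label{sec:model}

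\subsection{Preliminaries}

The sets of states and actions are finite and linearly ordered, so we label them $\Theta=\{1,\dots,N\}$ and $A=\{1,\dots,M\}$. The prior $\mu_0\in\Delta(\Theta)$ has full support. An information structure $\mathcal I=\{\mu(\cdot|\theta)\}_{\theta\in\Theta}$ consists of distributions on a finite or countable linearly ordered set $S$ of signals.\footnote{If signals are real and have densities, replace sums over signals by integrals. \citet{bhatt} also assumes $|A|\ge|\Theta|$ and $|S|\ge|\Theta|$. We do not need this. Our construction has $S=A$, so it satisfies the second restriction whenever the first holds.} Signal $s$ has probability $p(s)=\sum_\theta\mu_0(\theta)\mu(s|\theta)$. We ignore signals with $p(s)=0$. Every other signal induces the posterior
\[
\gamma_s(\theta)=\mu_0(\theta)\mu(s|\theta)/p(s).
\]
We write $\E_\gamma d=\sum_\theta\gamma(\theta)d(\theta)$, and use the convention $\sgn 0=0$.

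\begin{definition}\label{def:sc}
A function $d:\Theta\to\mathbb R$ is \emph{single crossing} if $\sgn d$ is nondecreasing. It is \emph{strictly single crossing} if, in addition, it has at most one zero. A utility function $u:A\times\Theta\to\mathbb R$ is (strictly) single crossing if $u(a',\cdot)-u(a,\cdot)$ is so for all $a<a'$.
\end{definition}

These are the two notions of \citet{milgrom}. Both hold if $u$ has \emph{strictly increasing differences}, meaning that $u(a',\cdot)-u(a,\cdot)$ is strictly increasing for all $a<a'$.

\begin{definition}
A family $\{k(\cdot|\theta)\}_{\theta\in\Theta}$ of distributions on a linearly ordered set is \emph{MLR-ordered} if
\[
k(x|\theta)\,k(x'|\theta')\ge k(x'|\theta)\,k(x|\theta')\qquad\text{for all }x<x',\ \theta<\theta'.
\]
For beliefs, $\gamma\preceq\gamma'$ means that $\gamma(\theta)\gamma'(\theta')\ge\gamma(\theta')\gamma'(\theta)$ for all $\theta<\theta'$.
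\end{definition}

By Bayes' rule, if $\mathcal I$ is MLR-ordered and $s<s'$, then $\gamma_s\preceq\gamma_{s'}$.

\subsection{Data and rationalizability}

The analyst observes $\mathcal D=\langle A,\Theta,\mu_0,q\rangle$, where $q(a|\theta)$ is the probability of action $a$ in state $\theta$. A \emph{choice rule} $C$ assigns a distribution $C(\cdot|\gamma)\in\Delta(A)$ to each induced posterior $\gamma$. It is \emph{optimal} if $C(a|\gamma)>0$ only when $a$ maximizes $\E_\gamma u(a,\cdot)$. We abbreviate $C(a|\gamma_s)$ to $C(a|s)$.

\begin{definition}
A \emph{monotone Bayesian expected utility DM} (MBEU-DM) is a triple $\langle u,\mathcal I,C\rangle$ in which $u$ is single crossing, $\mathcal I$ is MLR-ordered, and $C$ is optimal. She \emph{generates} $\mathcal D$ if
\begin{equation}\label{eq:gen}
q(a|\theta)=\sum_{s}\mu(s|\theta)\,C(a|s)\qquad\text{for all }a,\theta.
\end{equation}
\end{definition}

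Grouping the signals that induce the same posterior turns \eqref{eq:gen} into the consistency condition of \citet[Definition 4]{bhatt}, and Bayes plausibility is automatic. He imposes two further conditions. The first is his Assumption 1, and the second is the last clause of his Definition 4.

\begin{assumption}\label{as:full}
At each induced posterior, every optimal action is chosen with positive probability.
\end{assumption}

\begin{assumption}\label{as:nonind}
At each induced posterior, some action is not optimal.
\end{assumption}

Two more terms are needed to state the theorem. The data are \emph{flat} if, for every $a$, the probability $q(a|\theta)$ is positive and does not depend on $\theta$. Two actions are \emph{duplicates} at a pair of distinct posteriors $\gamma,\gamma'$ if they give the same payoff in every state of $\supp\gamma\cup\supp\gamma'$. A choice rule is \emph{regular} if
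\begin{equation}\label{eq:C}
C(a|s)\,C(a'|s')\ge C(a'|s)\,C(a|s')
\end{equation}
whenever $s<s'$ and the actions $a<a'$ are duplicates at $\gamma_s\neq\gamma_{s'}$.

If $u$ is strictly single crossing there are no duplicates, because the supports of two distinct posteriors together contain at least two states. \emph{Every} choice rule is then regular. For any $u$, the rule that randomizes uniformly over the optimal actions is regular, since it gives duplicates equal probabilities. The rules that always pick the highest, or always the lowest, optimal action are also regular, since the right side of \eqref{eq:C} is then zero.

\begin{theorem}\label{thm:main}
Let $\mathcal D=\langle A,\Theta,\mu_0,q\rangle$.
\begin{enumerate}
\item Suppose an MBEU-DM $\langle u,\mathcal I,C\rangle$ generates $\mathcal D$. If $u$ is strictly single crossing, or more generally if $C$ is regular, then $q$ is MLR-ordered.
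\item Suppose $q$ is MLR-ordered. Then $\mathcal D$ is generated by an MBEU-DM who satisfies Assumption \ref{as:full} and whose utility has strictly increasing differences. She also satisfies Assumption \ref{as:nonind} unless $q$ is flat.
\end{enumerate}
\end{theorem}

Compare this with Theorem 1 of \citet{bhatt}. If ``strict single crossing'' there has its usual meaning, our first part contains his and dispenses with both assumptions. If it means what his Definition 1 displays, namely ordinary single crossing, his first part is false and regularity repairs it. On either reading, our second part contains his for all data that are not flat. For flat data his second part is false, but only because of Assumption \ref{as:nonind}.

\section{Two Examples}\label{sec:examples}

The examples justify the two claims of falsity just made. They are not used in the proof.

\begin{example}[Duplicates]
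Let $\Theta=S=\{1,2\}$ and $A=\{1,2,3\}$. The prior is uniform, and the signal equals the state with probability $3/4$. Actions $1$ and $2$ pay $1$ in both states, and action $3$ pays $0$. All utility differences are constant, so $u$ is single crossing. Let the DM choose according to $(1/4,3/4,0)$ after the low signal and $(3/4,1/4,0)$ after the high one. She is an MBEU-DM and satisfies Assumptions \ref{as:full} and \ref{as:nonind}. Yet
\[
q(\cdot|1)=(3/8,\,5/8,\,0),\qquad q(\cdot|2)=(5/8,\,3/8,\,0),
\]
which is not MLR-ordered.\footnote{The proof of Lemma 3 in \citet{bhatt} omits the terms that pair the higher action with the lower signal and the lower action with the higher signal. The strong set order does not rule these out.}
\end{example}

\begin{example}[Flat data]
Let $q(a|\theta)=\nu(a)>0$ for all $a$ and $\theta$. These data are MLR-ordered. Take any utility, information structure and optimal choice rule satisfying \eqref{eq:gen}, and put $V(a)=\E_{\mu_0}u(a,\cdot)$. For all actions $a$ and $b$,
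\[
\sum_s p(s)\,C(a|s)\,\E_{\gamma_s}[u(a,\cdot)-u(b,\cdot)]=\nu(a)\,[V(a)-V(b)].
\]
By optimality each term on the left is nonnegative. Thus $V(a)\ge V(b)$ for all $a$ and $b$, so $V$ is constant and every term vanishes. At each induced posterior, every action is therefore as good as the chosen ones, and Assumption \ref{as:nonind} fails.
\end{example}

\section{Proof of Necessity}\label{sec:nec}

The following lemma serves both directions of the theorem.

\begin{lemma}\label{lem}
Let $\gamma\preceq\gamma'$ be distinct beliefs. Let $d$ be single crossing and not identically zero on $\supp\gamma\cup\supp\gamma'$. If $\E_\gamma d\ge0$, then $\E_{\gamma'}d>0$.
\end{lemma}

\begin{proof}
Suppose instead that $\E_\gamma d\ge0\ge\E_{\gamma'}d$. Discard the states outside the two supports, and let $\ell$ and $h$ be the lowest and highest states that remain. The ratio $r=\gamma'/(\gamma+\gamma')\in[0,1]$ is nondecreasing because $\gamma\preceq\gamma'$, and nonconstant because $\gamma\ne\gamma'$. Hence $r(\ell)<r(h)$, and in particular $\gamma(\ell)>0$ and $\gamma'(h)>0$.

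Since $d$ is single crossing and not identically zero, $d(\ell)<0$ or $d(h)>0$. The first inequality implies the second because $\E_\gamma d\ge0$, and the second implies the first because $\E_{\gamma'}d\le0$. So both hold. Let $c$ be the value of $r$ at the first state where $d$ is positive. Then $d\cdot(r-c)$ is nonnegative everywhere, and positive at $\ell$ or at $h$. This gives the contradiction
\[
0<\sum_\theta d(\theta)\,[r(\theta)-c]\,[\gamma(\theta)+\gamma'(\theta)]=(1-c)\,\E_{\gamma'}d-c\,\E_\gamma d\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Fix $a<a'$. We first check that \eqref{eq:C} holds for \emph{all} $s<s'$. This is clear if $\gamma_s=\gamma_{s'}$ or if the right side is zero. Otherwise $a'$ is optimal at $\gamma_s$ and $a$ is optimal at $\gamma_{s'}$, so $d=u(a',\cdot)-u(a,\cdot)$ satisfies $\E_{\gamma_s}d\ge0\ge\E_{\gamma_{s'}}d$. By Lemma \ref{lem}, $a$ and $a'$ are duplicates. This is impossible if $u$ is strictly single crossing, and it gives \eqref{eq:C} if $C$ is regular.

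Now let $\theta<\theta'$. Expanding by \eqref{eq:gen} and pairing the terms $(s,s')$ and $(s',s)$,
\begin{multline*}
q(a|\theta)q(a'|\theta')-q(a'|\theta)q(a|\theta')\\
=\sum_{s<s'}\bigl[\mu(s|\theta)\mu(s'|\theta')-\mu(s'|\theta)\mu(s|\theta')\bigr]\bigl[C(a|s)C(a'|s')-C(a'|s)C(a|s')\bigr].
\end{multline*}
Both brackets are nonnegative, so $q$ is MLR-ordered.
\end{proof}

\section{Proof of Sufficiency}\label{sec:suf}

Let $q$ be MLR-ordered. Put $\nu(a)=\sum_\theta\mu_0(\theta)q(a|\theta)$, and let $A_+=\{a:\nu(a)>0\}$ be the set of actions that are used. For $a\in A_+$, define
\[
\gamma_a(\theta)=\frac{\mu_0(\theta)q(a|\theta)}{\nu(a)},\qquad m_a=\sum_\theta\theta\,\gamma_a(\theta),\qquad B_a=\{b\in A_+:\gamma_b=\gamma_a\}.
\]

\subsection{Constructing the utility function}

If $a<a'$ are in $A_+$, then $\gamma_a\preceq\gamma_{a'}$. If these beliefs differ, Lemma \ref{lem} with $d(\theta)=\theta-m_a$ gives $m_{a'}>m_a$. So $m$ is nondecreasing on $A_+$, and two used actions have the same mean only if they have the same posterior. Extend $m$ to a nondecreasing function on $A$ in any way, and set
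\begin{equation}\label{eq:u}
u(a,\theta)=\sum_{b\in A}\sgn(a-b)\,(\theta-m_b)-\mathbf 1\{a\notin A_+\}.
\end{equation}
This is affine in $\theta$ with slope $2a-M-1$, so $u$ has strictly increasing differences.

For $a\in A_+$ and any $a'\in A$,
\[
\E_{\gamma_a}u(a',\cdot)=\sum_{b\in A}\sgn(a'-b)\,(m_a-m_b)-\mathbf 1\{a'\notin A_+\}\ \le\ \sum_{b\in A}|m_a-m_b|.
\]
Equality requires $a'\in A_+$ and, from the term $b=a'$, that $m_{a'}=m_a$. These two conditions also suffice, because $m$ is nondecreasing. Hence \emph{the set of optimal actions at $\gamma_a$ is exactly $B_a$}.

\subsection{Constructing the signals and the choice rule}

Take $S=A$ and $\mu(\cdot|\theta)=q(\cdot|\theta)$. This information structure is MLR-ordered, and signal $a\in A_+$ induces the posterior $\gamma_a$. At that posterior, let $C$ choose each $b\in B_a$ with probability $\nu(b)/\nu(B_a)$. This rule depends only on the posterior, is optimal, and satisfies Assumption \ref{as:full}.

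An action $a\in A_+$ is chosen only after signals $b\in B_a$, and for these $q(b|\theta)=\nu(b)\gamma_a(\theta)/\mu_0(\theta)$. Its probability in state $\theta$ is therefore
\[
\sum_{b\in B_a}q(b|\theta)\,\frac{\nu(a)}{\nu(B_a)}=\frac{\nu(a)\gamma_a(\theta)}{\mu_0(\theta)}=q(a|\theta).
\]
Actions outside $A_+$ are never chosen, so \eqref{eq:gen} holds.

Finally, Assumption \ref{as:nonind} fails only if $B_a=A$ for some $a$. Then all actions are used and share one posterior, which must be the prior, so $q$ is flat. This completes the proof of Theorem \ref{thm:main}.\qed

\section{Discussion}\label{sec:disc}

\paragraph{Why no induction is needed} A sum of single crossing functions need not be single crossing. This is why \citet{bhatt}, who builds the utility from adjacent differences, needs the aggregation condition of \citet{quah}. In \eqref{eq:u} every difference is an increasing affine function of the state, so the problem does not arise. Optimality against all other actions is a single inequality, and no linear system has to be solved.

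\paragraph{Quadratic loss} If ordinary single crossing is all that is wanted, \eqref{eq:u} can be replaced by $-(\theta-m_a)^2-\mathbf 1\{a\notin A_+\}$. Its differences are nondecreasing in $\theta$, and since the mean minimizes squared error, its optimal set at $\gamma_a$ is again $B_a$. However, two used actions with the same posterior then have identical payoffs. Formula \eqref{eq:u} avoids this, and so covers both notions of single crossing at once.

\paragraph{What the test cannot distinguish} Dividing \eqref{eq:u} by two and adding a function of the state alone gives a utility of the form $a\theta-c(a)$. Hence any data generated by an MBEU-DM with a regular choice rule are also generated by one with a utility of this form. With MLR-ordered signals and a single menu, such data cannot separate strict single crossing from strictly increasing differences, or either of them from a payoff that is linear in the state.

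\clearpage

\end{document}
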